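# Optimality Conditions and Second-Order Discretization for Semi-Infinite Optimal Control Problems via Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite programs whose variable is a control and whose constraints are indexed by time. The dynamics are smooth and affine in the control, the control set is compact and convex, the running cost is strongly convex in the control, and the state constraints form a compact family of $C^{1,1}$ functions. Nothing is assumed about the order of the constraints, their linear independence or the contact set. We prove that the largest constraint is a semiconvex function of time along every normal extremal. Consequently, if the max-type penalty function of order one is exact, imposing the constraints only on a grid of mesh $\tau$ changes the local optimal value by $O(\tau^2)$ and, under quadratic growth, the control by $O(\tau)$ in $L^2$. Under the extended Mangasarian–Fromovitz condition, the same rates hold for piecewise constant controls with a second-order integrator. We also prove that exactness of order $p\in\,]1/2,1]$ makes the optimal control Hölder continuous with exponent $p-1/2$, and of class $H^1$ when $p=1$. Examples show that the rates, the exponent and the threshold $1/2$ are optimal. The results extend to generalized semi-infinite constraints under lower level linear independence.

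## 1 Introduction

Optimal control with state constraints is a main source of semi-infinite programs (SIP, in short); see [1, 2]. It differs from finite dimensional SIP in an essential way. Since controls are only measurable, the constraint is only Lipschitz in its index, however smooth the data are. A trajectory that is feasible on a grid of mesh $\tau$ can violate the constraint by a multiple of $\tau$ between every pair of nodes.

The classical remedy is to assume that each constraint has a fixed order, usually one, and that the active constraints act independently on the control. These assumptions underlie the regularity theory and the error estimates reviewed in Section 2. They fail when the order changes along the trajectory, when more constraints are active than there are controls, or when a continuum of constraints is active at one time.

Yang, Chen and Zhou [3] proposed to take the exactness of a penalty function of order $p\in\,]0,1]$ as the only qualification in SIP. Their work raises two questions. What does exactness say about the solution? How much weaker than the maximal violation can an exact penalty term be? We answer both for control-affine problems with a compact convex control set, a running cost that is strongly convex in the control, and $C^{1,1}$ constraints. These are assumptions (A1)–(A3) below.

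The central result is Theorem 3.1: along every normal extremal, the largest constraint is semiconvex in time. The multiplier may be any non-negative measure, and the trajectory need not be feasible. This has the following consequences.

- An exact max-type penalty function of order one stays exact, with the same parameter, when the violation at interior times is replaced by its Moreau envelope in time (Theorem 3.2). Any number of interior violations, each lasting at most $\tau$, are then charged only $O(\tau^2)$ in total.
- Under this exactness, discretizing the constraints produces an error $O(\tau^2)$ in the value and, under quadratic growth, $O(\tau)$ in the control (Theorem 5.1). For almost every feasible right-hand side, the estimate for the global value needs no qualification at all.
- Under the extended Mangasarian–Fromovitz constraint qualification (MFCQ, in short), the same rates hold for piecewise constant controls with a second-order integrator (Theorem 5.2).

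For $p<1$, multipliers need not exist. Exactness nevertheless yields a necessary condition: if $p>1/2$, the optimal control is Hölder continuous with exponent $p-1/2$ (Theorem 4.2). This exponent is optimal, and continuity can fail at $p=1/2$.

Section 2 states the problem and discusses earlier work. Section 3 compares the penalty functions, and Section 4 derives the optimality conditions. Section 5 treats discretization. Section 6 deals with generalized semi-infinite programs (GSIP, in short).

## 2 Literature Review

Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$. We write $z=(t,x)$, and $\|\cdot\|$ for the $L^2$ norm. For $u\in\mathcal U$, let $x_u$ solve
$$\dot x=f(t,x,u):=a(t,x)+B(t,x)u,\qquad x(0)=x_0\in\mathbb R^n .$$
The problem, denoted as (SIP), is
$$\min_{u\in\mathcal U}\ J(u):=\varphi(x_u(T))+\int_0^T\ell(t,x_u,u)\,dt\quad\text{s.t.}\quad g(t,x_u(t),y)\le0,\ \ (t,y)\in[0,T]\times Y .$$
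We make the following assumptions.

**(A1)** The functions $a,B,\ell,\varphi$ are $C^2$, and $a,B$ grow at most linearly in $x$, uniformly in $t\in[0,T]$.

**(A2)** For some $\gamma>0$ and all $z$, the function $\ell(z,\cdot)-\frac\gamma2|\cdot|^2$ is convex on $U$.

**(A3)** $Y$ is a nonempty compact metric space, $g$ and $\nabla_zg$ are continuous, and $\nabla_zg(\cdot,y)$ is Lipschitz on bounded sets, uniformly in $y$.

Terminal constraints with $C^2$ data are included. Indeed, for large $L$, the inequality $e(x_u(T))\le0$ holds iff $e(x_u(t))-L(T-t)\le0$ for all $t$.

Put $[s]_+:=\max\{s,0\}$ and
$$h(z):=\max_{y\in Y}g(z,y),\qquad \eta_u(t):=h(t,x_u(t)),\qquad F^p_{max}(u):=J(u)+\rho\max_{t\in[0,T]}[\eta_u(t)]_+^p .$$
The penalty function $F^p_{max}$ is *exact* at a feasible $u^*$ iff, for some $\rho,\delta>0$ and $c\ge0$,
$$F^p_{max}(u)\ge J(u^*)+c\|u-u^*\|^2\qquad\text{for all }u\in\mathcal U\text{ with }\|u-u^*\|\le\delta. \tag{1}$$
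It is exact *with quadratic growth* iff one can take $c>0$.

Extending Yang and Meng [4], the paper [3] studies $F^p_{max}$ in finite dimensions, together with two integral-type penalty functions. In our notation their penalty terms are $\int[\eta_u]_+^p\,d\mu$ and $(\int[\eta_u]_+\,d\mu)^p$. Exactness of either implies that of $F^p_{max}$, so our necessary conditions apply to all three. The multiplier rule in [3, Theorem 4.1] needs a further hypothesis, and we do not use it. For $\min x$ s.t. $tx-t^4\le0$, $t\in[-1,1]$, the integral of $[tx-t^4]_+^{1/2}$ is a positive multiple of $|x|$ near $0$, but no multiplier exists.

In optimal control, Mayne and Polak [5] built an algorithm on exact penalization. Dolgopolik [6] proved exactness of the max-type term under constraint qualifications, and of $L^q$ terms for convex problems with sufficiently regular multipliers.

Lipschitz continuity of optimal controls was proved by Hager [7] and by Galbraith and Vinter [8] for first-order constraints, and by Bonnans [9] for constraints of any fixed order. All three use an independence condition on the active constraints. Cannarsa, Capuani and Cardaliaguet [10] treated $\dot x=u$ in a $C^2$ domain by studying the distance to the domain along penalized minimizers. Their argument and the junction conditions of Jacobson, Lele and Speyer [11] are the closest predecessors of Theorem 3.1. In that theorem the control need not act in the normal direction at all, and $h$ need not be differentiable.

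For finite dimensional SIP, Still [12] obtained second-order discretization errors from smoothness in the index. For control problems, Dontchev and Hager [13] proved an $O(\tau)$ error in $L^2$, and Bonnans and Festa [14] in $L^\infty$, for independent first-order constraints under second-order sufficiency conditions. These two papers cover the Euler scheme and dynamics that are not affine in the control, which we do not. We know of no earlier estimate of this order that is free of order and independence assumptions.

We close this section with some elementary facts. By (A1), all trajectories have a common Lipschitz constant, and their graphs lie in a compact convex set $Z$, which we fix. If $\bar x$ is Lipschitz, has its graph in $Z$ and satisfies $\bar x(0)=x_0$, Gronwall's inequality gives
$$\|x_u-\bar x\|_\infty\le C\max_t\Big|\int_0^t\big(\dot{\bar x}-f(r,\bar x,u)\big)\,dr\Big|. \tag{2}$$
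For $z\in Z$, let $G(z)$ be the set of all $\zeta=(\zeta_0,\xi)\in\mathbb R\times\mathbb R^n$ with $|\zeta|\le\kappa$ and
$$h(z')\ge h(z)+\langle\zeta,z'-z\rangle-\kappa|z'-z|^2\qquad\text{for all }z'\in Z. \tag{3}$$
By (A3), we can fix $\kappa$ so that $\nabla_zg(z,y)\in G(z)$ whenever $g(z,y)=h(z)$. In particular $G(z)\ne\emptyset$, and hence
$$h(z)\le\max\{h(z_1),h(z_2)\}+\kappa|z_1-z_2|^2\qquad\text{for }z\in[z_1,z_2]\subset Z. \tag{4}$$
The letter $C$ denotes constants that depend only on the data and on the quantities fixed in the statement being proved.

## 3 Max-Type and Envelope-Type Penalty Functions

Let $\pi(z,\lambda)$ be the unique maximizer of $\langle\lambda,B(z)u\rangle-\ell(z,u)$ over $u\in U$. Adding the variational inequalities of two maximizers shows that $\pi$ is Lipschitz on bounded sets and that
$$\big\langle\lambda'-\lambda,\,B(z)\big(\pi(z,\lambda')-\pi(z,\lambda)\big)\big\rangle\ge\gamma\,|\pi(z,\lambda')-\pi(z,\lambda)|^2. \tag{5}$$

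Let $R>0$, and let $\nu$ be a finite non-negative Borel measure on $[0,T]$. We call $u\in\mathcal U$ an *$R$-extremal with multiplier $\nu$* iff
$$u(t)=\pi(t,x_u(t),\lambda(t))\ \text{ a.e.},\qquad D\lambda=b\,dt+\xi\,\nu\ \text{ on }]0,T[, \tag{6}$$
where $\lambda$ is right-continuous and of bounded variation, $\|\lambda\|_\infty\le R$, $\|b\|_\infty\le R$, and $\zeta=(\zeta_0,\xi)$ is a Borel function with $\zeta(t)\in G(t,x_u(t))$ for $\nu$-a.e. $t$. This is the maximum principle in normal form, without feasibility, complementarity or transversality.

**Theorem 3.1.** *For every $R>0$ there is $K>0$ such that each $R$-extremal $u$ with multiplier $\nu$ has the following properties.*

(i) *The function $t\mapsto\eta_u(t)+Kt^2$ is convex on $[0,T]$.*

(ii) *If $u$ is feasible and $\eta_u=0$ $\nu$-a.e., then $u\in H^1(0,T)$ and*
$$\int_E|\dot u|^2\,dt\le K\big(|E|+\nu(E)\big)\qquad\text{for every Borel set }E\subset\,]0,T[. \tag{7}$$

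*Proof:* Write $x=x_u$, $z(t)=(t,x(t))$ and $\eta=\eta_u$. Use the representatives $u=\pi(z,\lambda)$ and $\dot x=f(z,u)$. Let $\mu$ be the sum of $\nu$ and Lebesgue measure on $]0,T[$. By (6), $|Du|\le C\mu$ and $|D\dot x|\le C\mu$.

For given $t$, put $I_r:=\,]t-r,t+r[$ and $\Delta_s\psi(t):=\psi(t+s)-2\psi(t)+\psi(t-s)$. If $\psi$ is continuous and $D^2\psi$ is a measure, then
$$\Delta_s\psi(t)=\int_0^sD^2\psi(I_r)\,dr .$$
Also $s^2=\int_0^s|I_r|\,dr$. Adding (3) for $z'=z(t+s)$ and $z'=z(t-s)$ gives
$$\Delta_s\eta(t)\ge\langle\xi,\Delta_sx(t)\rangle-Cs^2\qquad\text{for every }(\zeta_0,\xi)\in G(z(t)). \tag{8}$$
Hence $\Delta_s\eta(t)\ge-C\int_0^s\mu(I_r)\,dr$. If $Q$ is a convex function with $D^2Q=C\mu$, then $\eta+Q$ is continuous and midpoint convex, hence convex. Thus $D^2\eta$ is a Radon measure and $D^2\eta\ge-C\mu$. In particular, its singular part with respect to $\mu$ is non-negative.

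We now use the Besicovitch differentiation theorem [15, Theorem 2.22]. It states that, for a real or vector Radon measure $\omega$, the quotient $\omega(I_r)/\mu(I_r)$ tends at $\mu$-a.e. $t$ to the density of the $\mu$-absolutely continuous part of $\omega$. Denote these densities for
$$dt,\quad\nu,\quad\xi\nu,\quad Du,\quad D\dot x,\quad D^2\eta\qquad\text{by}\qquad\alpha,\quad\beta,\quad\beta\xi,\quad u',\quad x'',\quad\eta'',$$
so that $\alpha+\beta=1$. Fix $t$ at which all six limits hold. After discarding a $\mu$-null set, we have $\zeta(t)\in G(z(t))$ if $\beta(t)>0$. If $\beta(t)=0$, replace $\zeta(t)$ by any element of $G(z(t))$, which does not change $\beta\xi$. Dividing (8) by $\int_0^s\mu(I_r)\,dr$ and letting $s\downarrow0$, we get
$$\eta''\ge\langle\xi,x''\rangle-C\alpha\qquad\text{at }t. \tag{9}$$

Consider radii $r$ for which $t\pm r$ are not atoms of $\mu$. By (6),
$$\lambda(t+r)=\lambda(t-r)+\nu(I_r)\xi(t)+O(r)+o(\mu(I_r)).$$
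Define
$$e_r:=\pi\big(z(t),\lambda(t-r)+\nu(I_r)\xi(t)\big)-\pi\big(z(t),\lambda(t-r)\big).$$
For small $r$, both second arguments have norm at most $R+1$. With $B=B(z(t))$, it follows that
$$Du(I_r)=e_r+O(r)+o(\mu(I_r)),\qquad D\dot x(I_r)=Be_r+O(r)+o(\mu(I_r)).$$
The constants in $O(r)$ depend only on $R$ and the data. By (5),
$$\nu(I_r)\langle\xi,Be_r\rangle\ge\gamma|e_r|^2 .$$
In particular $\langle\xi,Be_r\rangle\ge0$. The quotients $e_r/\mu(I_r)$ are bounded. Any cluster point $e$ of them, as $r\downarrow0$, satisfies
$$|u'-e|+|x''-Be|\le C\alpha,\qquad\langle\xi,Be\rangle\ge0,\qquad\beta\langle\xi,Be\rangle\ge\gamma|e|^2. \tag{10}$$
Together with (9), this yields
$$\eta''+C\alpha\ge\langle\xi,Be\rangle\ge0\qquad\mu\text{-a.e.} \tag{11}$$
Since $\alpha\mu$ is Lebesgue measure and the singular part of $D^2\eta$ is non-negative, we obtain $D^2\eta\ge-C\,dt$. This proves (i).

Under the assumptions of (ii), $\mu$-a.e. point with $\beta>0$ is a maximum point of $\eta$. At such a point $\Delta_s\eta\le0$, so $\eta''\le0$. Then (10) and (11) give $\gamma|e|^2\le C\alpha\beta$. If $\beta=0$, then $e=0$ by (10). In both cases
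$$|u'|^2\le C\alpha(\alpha+\beta)=C\alpha .$$
So $u'=0$ wherever $\alpha=0$. Hence $Du=u'\mu$ is absolutely continuous with respect to Lebesgue measure, with density $\dot u=u'/\alpha$. Finally,
$$\int_E|\dot u|^2dt=\int_{E\cap\{\alpha>0\}}\frac{|u'|^2}{\alpha}\,d\mu\le C\mu(E). \qquad\square$$

We shall use (i) in the following form. If $\eta_u$ attains its maximum at $s\in\,]0,T[$, then
$$\eta_u(t)\ge\eta_u(s)-K(t-s)^2\qquad\text{for all }t\in[0,T]. \tag{12}$$
Indeed, the convex function $\eta_u+K(\cdot-s)^2$ has a non-negative left derivative and a non-positive right derivative at $s$. Both must vanish, so $s$ is a minimum point of this function.

The next lemma supplies extremals. The function $w$ in it is only continuous, and the constant $R$ does not depend on $w$.

**Lemma 3.1.** *Given $\rho>0$ and $M\ge0$, there is $R>0$ with the following property. Let $S\subset[0,T]$ be nonempty and closed, let $w\in C[0,T]$ and $\bar u\in\mathcal U$, and put*
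$$\Phi(u):=J(u)+M\|x_u-x_{\bar u}\|^2+\rho\max_{t\in S}[\eta_u(t)-w(t)]_+ .$$
*Then $\Phi$ attains its minimum on $\mathcal U$, and every local minimizer $\hat u$ is an $R$-extremal. Its multiplier has mass at most $\rho$ and is concentrated on the points of $S$ where $\eta_{\hat u}-w=\max_S[\eta_{\hat u}-w]_+$. Moreover,*
$$\Phi(u)-\Phi(\hat u)\ge\tfrac\gamma4\|u-\hat u\|^2-R\|x_u-x_{\hat u}\|^2\qquad\text{for all }u\in\mathcal U. \tag{13}$$

*Proof:* The set $\mathcal U$ is weakly compact in $L^2$. By (2), weak convergence of controls implies uniform convergence of states. By (A2), $\Phi$ is then weakly lower semicontinuous, so its minimum is attained.

Let $\hat u$ be a local minimizer. Put $\hat x=x_{\hat u}$ and $\tilde\ell:=\ell+M|x-x_{\bar u}(t)|^2$. All derivatives below are evaluated along $(\hat x,\hat u)$. For $v\in\mathcal U$, let $d_v$ solve
$$\dot d=f_xd+B(v-\hat u),\qquad d(0)=0. \tag{14}$$
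Then $x_{\hat u+\theta(v-\hat u)}=\hat x+\theta d_v+o(\theta)$ uniformly.

The last term of $\Phi$ is $\rho$ times the maximum of the functions $g(t,x_u(t),y)-w(t)$, $(t,y)\in S\times Y$, and of the zero function. Let $A$ be the compact set of indices that are active at $\hat u$. The derivative of $\Phi$ in the direction $v-\hat u$ is non-negative. It equals the maximum, over probability measures $\mu$ on $A$, of
$$\langle\nabla\varphi,d_v(T)\rangle+\int_0^T\big(\langle\tilde\ell_x,d_v\rangle+\langle\ell_u,v-\hat u\rangle\big)dt+\rho\int_{S\times Y}\langle\nabla_xg,d_v(t)\rangle\,d\mu. \tag{15}$$
This expression is affine and continuous in $v$, and affine and weak* continuous in $\mu$. By the minimax theorem [16], one $\mu$ makes (15) non-negative for all $v\in\mathcal U$.

Let $\nu$ and $\zeta\nu$ be the images of $\rho\mu|_{S\times Y}$ and $\rho\nabla_zg\,\mu|_{S\times Y}$ under $(t,y)\mapsto t$. Then $\nu$ has the stated mass and support. At active indices $g=h$, so $\nabla_zg\in G(t,\hat x(t))$. Integrating (3), for $z'$ in a countable dense subset of $Z$, shows that $\zeta(t)\in G(t,\hat x(t))$ for $\nu$-a.e. $t$. Define $\lambda$ by
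$$\lambda(t)=-\nabla\varphi-\int_t^T(\tilde\ell_x-f_x^\top\lambda)\,dr-\int_{]t,T]}\xi\,d\nu .$$
Gronwall's inequality bounds $\lambda$ and $b:=\tilde\ell_x-f_x^\top\lambda$ in terms of $\rho$, $M$ and the data. By Fubini's theorem, every Lipschitz function $d$ with $d(0)=0$ satisfies
$$\langle\nabla\varphi,d(T)\rangle+\int\langle\tilde\ell_x,d\rangle\,dt+\int\langle\xi,d\rangle\,d\nu=-\int\langle\lambda,\dot d-f_xd\rangle\,dt. \tag{16}$$
The non-negativity of (15) therefore reads
$$\int_0^T\langle\ell_u-B^\top\lambda,v-\hat u\rangle\,dt\ge0\qquad\text{for all }v\in\mathcal U. \tag{17}$$
By (A2), this means $\hat u=\pi(t,\hat x,\lambda)$ a.e.

To prove (13), put $d=x_u-\hat x$ and $e=u-\hat u$. Then
$$\dot d-f_xd=Be+O(|d|^2+|d||e|).$$
Bound the last term of $\Phi(u)$ from below by its average with respect to $\mu$; equality holds at $\hat u$. Expand $\varphi$, $g$ and $\tilde\ell$ in $x$, and use (A2), (16) and (17). This gives
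$$\Phi(u)-\Phi(\hat u)\ge\tfrac\gamma2\|e\|^2-C\big(\|d\|_\infty^2+\|d\|\|e\|\big).$$
Since $\|d\|_\infty^2\le2\|d\|\|\dot d\|\le C\|d\|\|e\|$, inequality (13) follows after increasing $R$. $\square$

For a continuous function $w\ge0$ on $[0,T]$, define the *envelope-type* penalty term
$$P_K(w):=\max\Big\{w(0),\ w(T),\ \max_{s\in[0,T]}\ \min_{t\in[0,T]}\big(w(t)+K(t-s)^2\big)\Big\}.$$
It vanishes iff $w=0$, and $P_K(w)\le\max w$. So exactness with $P_K$ implies exactness of $F^1_{max}$. The converse also holds. For a given $u^*$, write $x^*=x_{u^*}$, $J^*=J(u^*)$ and
$$\mathcal U_r:=\{u\in\mathcal U:\|x_u-x^*\|_\infty\le r\}.$$
This set is an $L^2$ neighborhood of $u^*$ in $\mathcal U$.

**Theorem 3.2.** *Let $F^1_{max}$ be exact at $u^*$, with constants $\rho$ and $c$ in* (1). *Then there are $K,r>0$ and $c'\ge0$, with $c'>0$ if $c>0$, such that*
$$J(u)+\rho P_K([\eta_u]_+)\ge J^*+c'\|u-u^*\|^2\qquad\text{for all }u\in\mathcal U_r. \tag{18}$$
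*If* (1) *holds on all of $\mathcal U$, then so does* (18).

*Proof:* We first extend (1) to $\mathcal U_{2r}$ for small $r$. Let $u\in\mathcal U_{2r}$ with $\|u-u^*\|>\delta$. Put $\theta:=\delta/(2\|u-u^*\|)$ and $u_\theta:=u^*+\theta(u-u^*)$. Then $\theta\le\frac12$, and $\theta$ is bounded away from zero because $U$ is bounded. The state equation gives
$$\int_0^tB(s,x^*)(u-u^*)\,ds=O(r),$$
so $\|x_{u_\theta}-x^*\|_\infty=O(r)$ by (2). Thus, for $v=u$ and $v=u_\theta$,
$$F^1_{max}(v)=\varphi(x^*(T))+\int_0^T\ell(t,x^*,v)\,dt+O(r).$$
By (1) and (A2),
$$J^*\le F^1_{max}(u_\theta)\le(1-\theta)J^*+\theta F^1_{max}(u)-\tfrac\gamma4\theta\|u-u^*\|^2+O(r).$$
For small $r$ this yields $F^1_{max}(u)\ge J^*+\frac\gamma8\|u-u^*\|^2$. After replacing $c$ by $\min\{c,\gamma/8\}$, the inequality in (1) holds on $\mathcal U_{2r}$. In the global case, we instead take $r$ so large that $\mathcal U_r=\mathcal U$.

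The trajectories have a common Lipschitz constant, and $J$ is bounded. Hence we can fix $M\ge1$ such that
$$M\|x_u-x_v\|^2\le\sup J-\inf J\quad\Longrightarrow\quad\|x_u-x_v\|_\infty\le r .$$
Take $R$ from Lemma 3.1 and $K$ from Theorem 3.1.

Let $\bar u\in\mathcal U_r$. Apply Lemma 3.1 with $S=[0,T]$ and $w=[\eta_{\bar u}]_+$, and let $\hat u$ minimize $\Phi$. Since $\Phi(\hat u)\le\Phi(\bar u)=J(\bar u)$, the choice of $M$ gives $\hat u\in\mathcal U_{2r}$. Put $\varepsilon:=\max[\eta_{\hat u}-w]_+$, and let $s$ be a maximum point of $\eta_{\hat u}$. If $s\in\{0,T\}$, then $\eta_{\hat u}(s)\le\varepsilon+w(s)$. Otherwise (12) gives
$$\eta_{\hat u}(s)\le\varepsilon+w(t)+K(t-s)^2\qquad\text{for every }t.$$
In both cases $\max[\eta_{\hat u}]_+\le\varepsilon+P_K(w)$. Applying the extended inequality (1) to $\hat u$, we find
$$D:=J(\bar u)+\rho P_K(w)-J^*\ \ge\ c\|\hat u-u^*\|^2+M\|x_{\hat u}-x_{\bar u}\|^2+\big(\Phi(\bar u)-\Phi(\hat u)\big).$$
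The three terms on the right are non-negative, so $D\ge0$. By (13), we also have $\frac\gamma4\|\bar u-\hat u\|^2\le(1+R)D$. If $c>0$, the triangle inequality now gives $\|\bar u-u^*\|^2\le CD$. $\square$

## 4 Optimality Conditions of SIP

We treat the cases $p=1$ and $p<1$ separately.

**Theorem 4.1.** *Let $F^1_{max}$ be exact at $u^*$ with parameter $\rho$. Then $u^*$ satisfies* (6) *with a multiplier $\nu$ of mass at most $\rho$ that is concentrated on $\{\eta_{u^*}=0\}$. For some $K>0$, the function $\eta_{u^*}+Kt^2$ is convex, and $u^*$ belongs to $H^1(0,T)$ and satisfies* (7). *In particular, $u^*$ is Hölder continuous with exponent $1/2$.*

*Proof:* Apply Lemma 3.1 with $M=0$, $w=0$ and $S=[0,T]$, and then Theorem 3.1. $\square$

For $p<1$ we compare $u^*$ with the average of two of its translates, in the spirit of the translation method for variational problems; see Savaré [17]. For $u\in\mathcal U$, put
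$$\delta_su(t):=u(t+s)-u(t),\qquad\omega_u(s):=\sup_{0\le r\le s}\|\delta_ru\|_{L^2(0,T-r)}.$$
With $B_u(t):=B(t,x_u(t))$, the error caused by averaging is measured by
$$\Gamma_u(s):=\max_{0\le t\le T-2s}\Big|\int_0^t(\delta_{2s}B_u)(\delta_{2s}u)\,dr\Big|,\qquad0<s<T/4.$$
We estimate it by a dyadic argument of the kind used for Young's integral [18].

**Lemma 4.1.** *Let $\sigma\in[0,1]$ and $\sigma\ne\frac12$. If $\omega_u(s)=O(s^\sigma)$, then $\Gamma_u(s)=O(s^{1+\min\{2\sigma,1\}})$.*

*Proof:* The derivative $\psi:=\dot B_u$ is a Lipschitz function of $(t,x_u(t),u(t))$. Hence $\psi$ is bounded and $\omega_\psi(s)=O(s^\sigma)$. Let $A(s)$ be the supremum of $|\int_I\psi\,\delta_su\,dt|$ over all intervals $I\subset[0,T-s]$. By the Cauchy–Schwarz inequality, an interval of length at most $s$ contributes $O(s^{\sigma+1/2})$. Up to this error, it suffices to consider $I\subset[0,T-2s]$. For such $I$,
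$$\int_I\psi\,\delta_{2s}u\,dt=\int_I\psi\,\delta_su\,dt+\int_{I+s}\psi(t-s)\,\delta_su(t)\,dt=2\int_I\psi\,\delta_su\,dt+O(s^{2\sigma}+s^{\sigma+1/2}).$$
Therefore
$$\frac{A(s)}s\le\frac{A(2s)}{2s}+C\big(s^{2\sigma-1}+s^{\sigma-1/2}\big).$$
We iterate until the step exceeds $T/4$ and sum the geometric series. This gives $A(s)=O(s^{\min\{2\sigma,1\}})$.

Finally, $\delta_{2s}B_u(r)=\int_0^{2s}\psi(r+\theta)\,d\theta$. Replacing $\psi(r+\theta)$ by $\psi(r)$ in the definition of $\Gamma_u$ gives $\Gamma_u(s)\le2sA(2s)+Cs^{1+2\sigma}$. $\square$

**Theorem 4.2.** *Let $p\in\,]0,1[$, and let $F^p_{max}$ be exact at $u^*$.*

(i) *If $p>\frac12$, then $\omega_{u^*}(s)=O(s^p)$, and $u^*$ is Hölder continuous on $[0,T]$ with exponent $p-\frac12$.*

(ii) *If $p\le\frac12$, then $\omega_{u^*}(s)=O(s^\sigma)$ for every $\sigma<p/(2-2p)$.*

*Proof:* Write $u=u^*$, $x=x^*$ and $z(t)=(t,x(t))$. For small $s>0$, put
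$$t^\pm:=t\pm\min\{s,t,T-t\},\qquad z^\pm:=z(t^\pm),\qquad u^\pm:=u(t^\pm),\qquad\bar x(t):=\tfrac12\big(x(t^+)+x(t^-)\big).$$
Then $\bar x$ has the same endpoints as $x$, and $\bar z:=(t,\bar x(t))$ is the midpoint of $z^+$ and $z^-$. By (4), $h(\bar z)\le Cs^2$. Define
$$u_s:=u^+\ \text{ on }[0,s],\qquad u_s:=\tfrac12(u^++u^-)\ \text{ on }]s,T-s[,\qquad u_s:=u^-\ \text{ on }[T-s,T].$$
Then $u_s\in\mathcal U$ and $u_s\to u$ in $L^2$ as $s\downarrow0$.

On the two end intervals, $\dot{\bar x}-f(\bar z,u_s)=O(s)$. On the middle interval, since $a$ and $B$ are $C^2$,
$$\dot{\bar x}-f(\bar z,u_s)=\tfrac14\big(B(z^+)-B(z^-)\big)(u^+-u^-)+O(s^2).$$
Hence, by (2),
$$\|x_{u_s}-\bar x\|_\infty+\max[\eta_{u_s}]_+\le C\big(s^2+\Gamma_u(s)\big). \tag{19}$$

Next we estimate the cost. Put $L(t):=\ell(z(t),u(t))$. On the middle interval,
$$\ell(\bar z,u^\pm)=L(t\pm s)\mp\tfrac12\langle\nabla_z\ell(\bar z,u^\pm),z^+-z^-\rangle+O(s^2).$$
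The two inner product terms add up to $O(s|u^+-u^-|)$. By (A2), it follows that
$$\ell(\bar z,u_s)\le\tfrac12\big(L(t+s)+L(t-s)\big)-\tfrac\gamma{16}|u^+-u^-|^2+Cs^2.$$
On the end intervals, $\ell(\bar z,u_s)$ equals $L(2t)+O(s)$ and $L(2t-T)+O(s)$, respectively. The integrals of all terms containing $L$ add up to exactly $\int_0^TL\,dt$. Using (19), we obtain
$$J(u_s)\le J(u)-\tfrac\gamma{16}\|\delta_{2s}u\|^2_{L^2(0,T-2s)}+C\big(s^2+\Gamma_u(s)\big).$$
Since $\Gamma_u(s)=O(s)$, exactness and (19) give, for small $s$,
$$\|\delta_{2s}u\|^2_{L^2(0,T-2s)}\le C\big(s^2+\Gamma_u(s)\big)^p. \tag{20}$$

Call $\sigma\in[0,1]$ admissible iff $\omega_u(s)=O(s^\sigma)$. Zero is admissible. By (20) and Lemma 4.1, if $\sigma\ne\frac12$ is admissible, then so is $p\min\{\sigma+\frac12,1\}$. The sequence defined by $\sigma_0=0$ and $\sigma_{j+1}=p(\sigma_j+\frac12)$ increases strictly to $p/(2-2p)$. For $p\le\frac12$ it stays below $\frac12$, which proves (ii).

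For $p>\frac12$ the limit exceeds $\frac12$, so every $\sigma<\frac12$ is admissible. Taking $\sigma$ close to $\frac12$ produces an admissible exponent larger than $\frac12$. One more step shows that $p$ is admissible. Finally, a function with $\omega_u(s)=O(s^p)$, $p\in\,]\frac12,1[$, has a representative that is Hölder continuous with exponent $p-\frac12$; see [19]. $\square$

The next example shows that the Hölder exponents in Theorems 4.1 and 4.2 cannot be raised, and that continuity fails at $p=\frac12$.

**Example 4.1.** Let $p\in[\frac12,1]$, $T=1$, $U=[-1,1]$, $\dot x=tu$, $x_0=0$ and $J(u)=\frac12\|u\|^2$. For $j\ge1$, put $t_j=2^{-j}$ and $s_j=t_j^{2/(3-2p)}\le t_j$. Let $\chi_j$ be the symmetric tent function of height one on $[t_j,t_j+s_j]$, and define
$$u^*:=\sum_{j\ge1}c_js_j^{p-1/2}\chi_j,\qquad c_j:=1\ \text{ if }p<1,\qquad c_j:=j^{-2}\ \text{ if }p=1.$$
Since $t_js_j^{p-1/2}=s_j$, the function $tu^*(t)$ is Lipschitz. So $x^*$ is $C^{1,1}$, and $g(t,x,y):=y(x-x^*(t))$ with $Y=[-1,1]$ satisfies (A3).

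Let $u\ne u^*$, $d=x_u-x^*$ and $\varepsilon=\max\eta_u=\|d\|_\infty$. Let $u^N$ be the $N$th partial sum of $u^*$. Since $\dot d=t(u-u^*)$, an integration by parts gives
$$J(u)-J(u^*)\ge\int_0^1\frac{u^N}t\,\dot d\,dt-\frac12\|u^*-u^N\|^2\ge-C\varepsilon\sum_{j\le N}c_js_j^{2p-2}-C\sum_{j>N}s_j^{2p}.$$
For $p<1$, let $N$ be the number of indices with $s_j^2\ge\varepsilon$. For $p=1$, let $N\to\infty$. In both cases the right-hand side is at least $-C\varepsilon^p$. Thus $F^p_{max}$ is exact at $u^*$.

However, $u^*$ oscillates by $c_js_j^{p-1/2}$ on an interval of length $s_j$. It is therefore not Hölder continuous with any exponent above $p-\frac12$. For $p=\frac12$, it has no limit at $t=0$. For $p<1$, Theorem 3.1(ii) shows that $u^*$ does not satisfy the maximum principle in normal form.

## 5 Discretization of SIP

A *grid* is a set $S=\{0=t_0<\dots<t_N=T\}$, and its *mesh* is $\tau=\max_j(t_{j+1}-t_j)$. Grids need not be uniform. We first discretize only the constraints.

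**Theorem 5.1.** *Let $F^1_{max}$ be exact at $u^*$, and take $\rho,K,r$ from Theorem 3.2. For a grid $S$ of mesh $\tau$, let*
$$V_S:=\min\{J(u):u\in\mathcal U_r,\ \eta_u\le0\text{ on }S\}.$$
*Then*
$$0\le J^*-V_S\le\tfrac14\rho K\tau^2 .$$
*If exactness holds with quadratic growth, then every minimizer $u_S$ satisfies $\|u_S-u^*\|\le C\tau$, with $C$ independent of $S$. If* (1) *holds on all of $\mathcal U$, then $\mathcal U_r$ can be replaced by $\mathcal U$.*

*Proof:* The minimum exists by weak compactness, and $V_S\le J^*$ because $u^*$ is feasible. Every $s\in[0,T]$ lies within $\tau/2$ of a node. Hence $P_K([\eta_u]_+)\le K\tau^2/4$ whenever $\eta_u\le0$ on $S$. All assertions now follow from (18). $\square$

Both rates are attained, and (A2) cannot be dropped.

**Example 5.1.** Let $T=1$, $U=[-1,1]$, $\dot x=u$, $x_0=0$, $J(u)=\int_0^1(\frac12u^2-x)\,dt$ and $h=x$. With $\rho=1$ we have $F^1_{max}(u)\ge\frac12\|u\|^2$, so $u^*=0$. Take a uniform grid, and let $m(t)$ be the midpoint of the cell containing $t$. If $x\le0$ at the nodes, integration by parts on each cell gives
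$$\int_0^1x\,dt\le\int_0^1(m(t)-t)u\,dt,$$
with equality when $x$ vanishes at the nodes. Hence $u_S(t)=m(t)-t$, and
$$J^*-V_S=\tau^2/24,\qquad\|u_S-u^*\|=\tau/\sqrt{12}.$$
If the term $\frac12u^2$ is deleted from the cost, then $F^1_{max}$ is still exact, but $J^*-V_S=\tau/4$.

Exactness itself holds for almost every right-hand side, by the calmness argument of Clarke [20].

**Corollary 5.1.** *Replace the constraint by $g\le\alpha$. For almost every $\alpha\in\mathbb R$ for which the problem is feasible, all globally optimal controls belong to $H^1(0,T)$, and restricting the constraints to a grid of mesh $\tau$ changes the global optimal value by $O(\tau^2)$.*

*Proof:* The optimal value $V(\alpha)$ is non-increasing and bounded on the interval of feasible $\alpha$. Thus it is differentiable almost everywhere there. At a point of differentiability, there is $\rho>0$ with $V(\alpha')\ge V(\alpha)-\rho(\alpha'-\alpha)$ for all $\alpha'\ge\alpha$. This gives (1) on all of $\mathcal U$, with $p=1$ and $c=0$, for the constraint $g-\alpha$. Now apply Theorems 4.1 and 5.1. $\square$

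Consider next the exchange method of Blankenship and Falk [21] in penalized form. Start with $S=\{0,T\}$, and compute a local minimizer $u$ of $J(u)+\rho\max_S[\eta_u]_+$ on $\mathcal U$. Stop if
$$\max_{[0,T]}[\eta_u]_+\le\max_S[\eta_u]_++\varepsilon.$$
Otherwise add a maximum point of $\eta_u$ to $S$ and repeat. Lipschitz continuity alone bounds the number of steps by $O(\varepsilon^{-1})$.

**Corollary 5.2.** *The method stops after adding at most $T\sqrt{K/\varepsilon}$ points, where $K$ depends only on $\rho$ and the data.*

*Proof:* By Lemma 3.1, every iterate satisfies (12) with the same $K$. Hence each new point is at distance more than $\sqrt{\varepsilon/K}$ from the current set $S$. $\square$

We now discretize the controls and the dynamics as well. Let $\mathcal U^S$ be the set of controls that are constant on each cell of $S$. Suppose that an integrator provides approximations $J^S(u)$ and $x^S_j(u)$, continuous in $u\in\mathcal U^S$, with
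$$|J^S(u)-J(u)|+\max_j|x_j^S(u)-x_u(t_j)|\le C_0\tau^2, \tag{21}$$
where $C_0$ is independent of $u$ and $S$. Heun's method, applied to the state and the cost, has this property. The discrete problem, denoted as (SIP$_S$), is
$$\min\ J^S(u)\quad\text{s.t.}\quad u\in\mathcal U^S,\quad\|u-u^*\|\le\delta,\quad h(t_j,x^S_j(u))\le0,\ \ j=0,\dots,N.$$

The *extended MFCQ* holds at $u^*$ iff there is $v\in\mathcal U$ such that
$$\langle\nabla_xg(t,x^*(t),y),d_v(t)\rangle<0\qquad\text{whenever }g(t,x^*(t),y)=0,$$
where $d_v$ solves (14) at $\hat u=u^*$. This is a Slater condition for the linearized problem. It puts no restriction on the order or on the number of the active constraints.

**Theorem 5.2.** *Let $u^*$ be feasible and satisfy the extended MFCQ. Suppose that $J(u)\ge J^*+c\|u-u^*\|^2$ for some $c\ge0$ and all feasible $u$ near $u^*$ in $L^2$. Assume* (21). *Then, for every sufficiently small $\delta>0$, there are $C,\tau_0>0$ such that* (SIP$_S$) *is solvable for every grid of mesh $\tau\le\tau_0$, and each solution $u^S$ satisfies*
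$$|J^S(u^S)-J^*|+c\|u^S-u^*\|^2\le C\tau^2 .$$

*Proof:* We first show that there are $c_0>0$ and $\delta_0\in\,]0,1]$ such that
$$\max\eta_{u+\theta(v'-u)}\le\max[\eta_u]_+-c_0\theta \tag{22}$$
whenever $u,v'\in\mathcal U$, $\|u-u^*\|\le\delta_0$, $\|v'-v\|\le\delta_0$ and $\theta\in[0,\delta_0]$. The function $g(t,x_{u+\theta(v'-u)}(t),y)$ and its derivative in $\theta$ are continuous in $(u,v',\theta,t,y)$. So, for small $c_0$ and $\delta_0$, the derivative is at most $-c_0$ for $(t,y)$ in a neighborhood of the active set, and the function is at most $-c_0$ outside that neighborhood. This proves (22).

For $u$ near $u^*$, the choice $v'=v$ and $\theta=\max[\eta_u]_+/c_0$ in (22) produces a feasible control. It changes $J(u)$ and $\|u-u^*\|^2$ by $O(\theta)$. Hence (1) holds with $p=1$, with the given $c$, and with every small $\delta$. By Theorem 4.1, $u^*\in H^1(0,T)$.

For $u\in\mathcal U^S$, the state has a bounded second derivative on each cell, so it stays within $C\tau^2$ of its chord. By (4),
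$$\max_{[0,T]}\eta_u\le\max_S\eta_u+C\tau^2\qquad\text{for all }u\in\mathcal U^S. \tag{23}$$
By (1), (21) and (23), every feasible point of (SIP$_S$) satisfies
$$J^S(u)\ge J^*+c\|u-u^*\|^2-C\tau^2 .$$
It remains to find a feasible point with $J^S(u)\le J^*+C\tau^2$. Solvability then follows by compactness.

Let $\bar u,\bar v\in\mathcal U^S$ be the cell averages of $u^*$ and $v$. Then $\|\bar u-u^*\|\le\tau\|\dot u^*\|$, and $\bar v\to v$ in $L^2$ as $\tau\to0$. Put
$$d:=x_{\bar u}-x^*,\qquad q(t):=\int_0^tB(r,x^*)(\bar u-u^*)\,dr .$$
On each cell, $\bar u-u^*$ has mean zero and $B(\cdot,x^*)$ varies by $O(\tau)$. Hence $|q(t_j)|\le C\tau^2$. For $t\in[t_j,t_{j+1}]$ we have
$$|q(t)|\le|q(t_j)|+C\int_{t_j}^{t_{j+1}}|\bar u-u^*|\,dr,$$
so $\|q\|_{L^1}\le C\tau^2$. Since $|d(t)-q(t)|\le C\int_0^t|d|\,dr$, Gronwall's inequality gives $\|d-q\|_\infty\le C\tau^2$. Therefore
$$\max_j|d(t_j)|+\|d\|_{L^1}\le C\tau^2 .$$
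By (23), $\max\eta_{\bar u}\le C\tau^2$. By the convexity of $\ell$ in $u$,
$$J(\bar u)-J^*\le\int_0^T\langle\ell_u(t,x^*,\bar u),\bar u-u^*\rangle\,dt+C\tau^2\le C\tau^2,$$
because $\ell_u(\cdot,x^*,\bar u)$ also varies by $O(\tau)$ on each cell.

Finally, take $\theta=C_1\tau^2$ with $C_1$ large. For small $\tau$, (21) and (22) show that $\bar u+\theta(\bar v-\bar u)$ is feasible for (SIP$_S$). Its discrete cost is at most $J^*+C\tau^2$. $\square$

If $c>0$, the constraint $\|u-u^*\|\le\delta$ is inactive at $u^S$ for small $\tau$. So $u^S$ is a local solution of the discrete problem without this constraint.

## 6 Optimality Conditions and Discretization of GSIP

We now let the index set move with the state. The problem, denoted as (GSIP), is
$$\min_{u\in\mathcal U}\ J(u)\quad\text{s.t.}\quad g(t,x_u(t),y)\le0,\quad t\in[0,T],\ y\in Y(t,x_u(t)),$$
where $Y(z):=\{y\in\mathbb R^k:v_i(z,y)\le0,\ i=1,\dots,l\}$ and the functions $g,v_i$ are $C^2$. We assume (A1) and (A2), and that the sets $Y(z)$, $z\in Z$, are nonempty and uniformly bounded. The penalty functions and the discrete problems are defined as before, with the lower level value
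$$h(z):=\max_{y\in Y(z)}g(z,y).$$
The proof below is a version of the known local reduction of GSIP to SIP; see Weber [22].

**Theorem 6.1.** *Suppose that, for every $z\in Z$ and every lower level maximizer $y$, the gradients $\nabla_yv_i(z,y)$ of the active constraints are linearly independent. Then $h$ coincides on $Z$ with the maximum of a family satisfying* (A3). *Consequently, Theorems 3.2, 4.1, 4.2 and 5.1 and Corollaries 5.1 and 5.2 hold for* (GSIP).

*Proof:* Let $y_0$ be a maximizer at $z_0\in Z$, with active set $I$. The implicit function theorem gives a $C^2$ map $\Theta(z',z,y)$ near $(z_0,z_0,y_0)$ such that
$$\Theta(z,z,y)=y,\qquad v_i(z',\Theta(z',z,y))=v_i(z,y)\ \ \text{ for }i\in I.$$
The other constraints stay negative nearby. Hence, for $y\in Y(z)$ and $z'\in Z$ in this neighborhood,
$$h(z')\ge g(z',\Theta(z',z,y)). \tag{24}$$
Taking $(z,y)=(z_0,y_0)$ shows that $h$ is lower semicontinuous on $Z$. The set of pairs $(z,y)$ in which $y$ is a maximizer at $z\in Z$ is therefore compact.

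Cover this set by finitely many such neighborhoods, and expand the right-hand side of (24) at $z'=z$. We obtain $\kappa,\delta>0$ and, for each $z\in Z$, a vector $\zeta(z)$ with $|\zeta(z)|\le\kappa$ for which (3) holds when $|z'-z|\le\delta$. Since $h$ is bounded, (3) holds for all $z'\in Z$ after increasing $\kappa$. Thus $h$ is, on $Z$, the maximum of a family of quadratic polynomials with bounded coefficients. The closure of this family satisfies (A3) and has the same maximum. $\square$

Linear independence cannot be replaced by the lower level MFCQ, or by the stability of degree 2 assumed in [3].

**Example 6.1.** Let $T=2$, $U=[-1,1]$, $\dot x=u$, $x_0=1$, $J(u)=\frac12\|u\|^2$, $g=y$ and
$$Y(t,x)=\{y\ge-10:\ y\le x+2(t-1),\ y\le x-2(t-1)\}.$$
On $Z=[0,2]\times[-3,3]$, the lower level problem is a strictly feasible linear program. So it satisfies MFCQ and is stable of degree 2. Its value is $h=x-2|t-1|$. For every control,
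$$J(u)\ge\tfrac12(1-x_u(1))^2\ge\tfrac12-\max[\eta_u]_+ .$$
Hence $F^1_{max}$ is globally exact at the feasible control $u^*$ that equals $-1$ on $[0,1]$ and $0$ afterwards. This control is discontinuous.

Now take a grid of mesh $\tau<1$ with no node in $]1-\tau/2,1+\tau/2[$. The trajectory that moves linearly to $x=\tau$ at time $1-\tau/2$ and then rests is feasible on the grid. Its cost is
$$\frac{(1-\tau)^2}{2-\tau}=\frac12-\frac34\tau+O(\tau^2).$$
So the regularity of the optimal control and the second-order estimate both fail.

## References

1. Hettich, R. and Kortanek, K. O.: Semi-infinite programming: theory, methods, and applications. SIAM Review **35**, 380–429 (1993)
2. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer, New York (1997)
3. Yang, X. Q., Chen, Z. and Zhou, J.: Optimality conditions for semi-infinite and generalized semi-infinite programs via lower order exact penalty functions. J. Optim. Theory Appl. **169**, 984–1012 (2016)
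4. Yang, X. Q. and Meng, Z. Q.: Lagrange multipliers and calmness conditions of order p. Math. Oper. Res. **32**, 95–101 (2007)
5. Mayne, D. Q. and Polak, E.: An exact penalty function algorithm for control problems with state and control constraints. Report UCB/ERL M85/52, University of California, Berkeley (1985)
6. Dolgopolik, M. V.: Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886 (2019)
7. Hager, W. W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. **17**, 321–338 (1979)
8. Galbraith, G. N. and Vinter, R. B.: Lipschitz continuity of optimal controls for state constrained problems. SIAM J. Control Optim. **42**, 1727–1744 (2003)
9. Bonnans, J. F.: Lipschitz solutions of optimal control problems with state constraints of arbitrary order. Ann. Acad. Rom. Sci. Ser. Math. Appl. **2**, 78–98 (2010)
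10. Cannarsa, P., Capuani, R. and Cardaliaguet, P.: $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games. arXiv:1806.08966 (2018)
11. Jacobson, D. H., Lele, M. M. and Speyer, J. L.: New necessary conditions of optimality for control problems with state-variable inequality constraints. J. Math. Anal. Appl. **35**, 255–284 (1971)
12. Still, G.: Discretization in semi-infinite programming: the rate of convergence. Math. Programming **91**, 53–69 (2001)
13. Dontchev, A. L. and Hager, W. W.: The Euler approximation in state constrained optimal control. Math. Comp. **70**, 173–203 (2001)
14. Bonnans, J. F. and Festa, A.: Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. SIAM J. Numer. Anal. **55**, 445–471 (2017)
15. Ambrosio, L., Fusco, N. and Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
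16. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
17. Savaré, G.: Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. **152**, 176–201 (1998)
18. Young, L. C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
19. Simon, J.: Sobolev, Besov and Nikolskii fractional spaces: imbeddings and comparisons for vector valued spaces on an interval. Ann. Mat. Pura Appl. **157**, 117–148 (1990)
20. Clarke, F. H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
21. Blankenship, J. W. and Falk, J. E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
22. Weber, G.-W.: Generalized semi-infinite optimization: on some foundations. Vychisl. Tekhnol. **4**, 41–61 (1999)
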